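# UBCS Revisited: A Short Proof of Correctness and Codelength via a Discounted Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural lossless compressors pass very many symbols through an entropy coder, which must be fast, exactly invertible and nearly free of waste. The iFlow method of Zhang, Kang, Ryder and Li meets these demands with the Uniform Base Conversion System (UBCS). Their main theorem states that UBCS decodes correctly and that its codelength is within an explicit factor of the entropy. In this paper, we derive the whole theorem from a two-case inspection of one coding step. The tool is a potential that adds one to the coder state and counts each stored bit at slightly less than its full value. The proof is self-contained and gives a slightly smaller constant, which we show is essentially optimal.

## 1 Introduction

A generative model becomes a lossless compressor only when it is paired with an entropy coder, and the coder can dominate the running time. In iFlow [1], Zhang et al. arrange for the flow layers to code only uniform symbols. They handle these with UBCS, which encodes a symbol by one multiplication and one addition and occasionally moves a word to a bit-stream.

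The guarantee for UBCS is Theorem 3 of [1]. Its codelength bound charges the overhead to each *word written*. The usual step-by-step analysis of related coders [2] charges it to each *symbol coded*, which is much weaker for small alphabets. To obtain the per-word bound, Zhang et al. cut the message into blocks at the times when a word is written. They estimate the state across each block, treat the last block separately, and finally eliminate the number of blocks from the resulting inequality.

In this paper, we show that a step-by-step analysis suffices if the size of the code is measured by

$$\log(\text{state}+1)+\gamma\cdot(\text{number of stored bits}),$$

with $\gamma$ slightly below $1$. Because of the $+1$, appending a base-$R$ digit raises this quantity by at most $\log R$. Because of the discount $\gamma$, writing a word does not raise it at all. No error terms accumulate, and the two cases that establish these facts also show that the decoder undoes the step.

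## 2 Uniform Base Conversion with a Discounted Potential

Throughout, $\log$ has base 2. We fix integers $M\ge0$ and $K\ge1$, and write $L=2^M$ and $B=2^K$. We recall the coder in Sec. 2.1, define the potential in Sec. 2.2 and state the results in Sec. 2.3.

### 2.1 The Coder

The coder holds an integer state $c$ and a stack $\mathtt{bs}$ of $K$-bit words. The number of bits in the stack is $\mathtt{len}(\mathtt{bs})$. A symbol is an integer $s\in\{0,\dots,R-1\}$. The radix $R$ is an integer with $1\le R<B$, is known to both sides, and may change from symbol to symbol.

**Algorithm 1: UBCS [1].**

| | Encode $s$ with radix $R$ | Decode with radix $R$ |
|---|---|---|
| 1 | $c\gets cR+s$. | If $c<LR$: pop a word $w$ and set $c\gets Bc+w$. |
| 2 | If $c\ge LB$: push $c\bmod B$ and set $c\gets\lfloor c/B\rfloor$. | Output $c\bmod R$ and set $c\gets\lfloor c/R\rfloor$. |

### 2.2 The Discounted Potential

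Fix any real $\varepsilon\ge\log(1+1/L)$, so that

$$\log(c+1)\le\log c+\varepsilon\qquad\text{for all }c\ge L. \tag{1}$$

We define

$$\Phi(c,\mathtt{bs})=\log(c+1)+\gamma\cdot\mathtt{len}(\mathtt{bs}),\qquad \gamma=1-\varepsilon/K. \tag{2}$$

A stored word thus counts as $K-\varepsilon$ bits.

### 2.3 Correctness and Codelength

In the theorem below, **P1** says that the decoder retraces the encoder, and **P2** compares the codelength with the entropy $\sum_i\log R_i$. Both hold for every message. The proof is in Appendix A.1.

**Theorem 1.** *Start from $c_0=L$ and an empty stack $\mathtt{bs}_0$. Encode $s_1,\dots,s_n$ with radices $R_1,\dots,R_n$, and let $(c_i,\mathtt{bs}_i)$ be the configuration after $s_i$ is encoded. Put $l_i=\lceil\log c_i\rceil+\mathtt{len}(\mathtt{bs}_i)$.*

**P1:** *Decoding from $(c_n,\mathtt{bs}_n)$ with radices $R_n,\dots,R_1$ outputs $s_n,\dots,s_1$. After $s_i$ is output, the configuration is $(c_{i-1},\mathtt{bs}_{i-1})$.*

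**P2:** *For every $\varepsilon\ge\log(1+2^{-M})$,*

$$\Big(1-\frac{\varepsilon}{K}\Big)(l_n-l_0)<\sum_{i=1}^n\log R_i+1+\varepsilon .$$

Since $\ln(1+t)\le t$, we may take $\varepsilon=(\ln2\cdot2^M)^{-1}$. Dividing by $1-\varepsilon/K$ gives the bound of [1, Theorem 3]:

$$l_n-l_0<\frac{1}{1-1/(\ln2\cdot2^M\cdot K)}\Big[\sum_{i=1}^n\log R_i+1+(\ln2\cdot2^M)^{-1}\Big]. \tag{3}$$

The divisor is positive unless $(M,K)=(0,1)$. In that degenerate case all radices equal $1$, the left side of (3) is zero and the right side is negative, so (3) must exclude it.

Our statement corrects two misprints in [1]. First, the bound is printed there with $\sum R_i$, although the derivation concerns $\sum\log R_i$. Eq. (3) is the stronger version and implies the printed one. Second, the index of the decoded symbol in P1 is shifted by one there.

The smallest admissible $\varepsilon$ gives the leading factor $K/\log\beta$, where $\beta=LB/(L+1)$. The next proposition, which is not needed for Theorem 1, shows that this factor is optimal up to rounding $\beta$ to an integer.

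**Proposition 2.** *Suppose $B>L+1$, and let $R=\lfloor\beta\rfloor+1$. Then $R<B$, and encoding $n$ copies of the symbol $R-1$ with radix $R$ gives*

$$l_n-l_0=\frac{K}{\log(\lfloor\beta\rfloor+1)}\cdot n\log R .$$

For the parameters $K=32$ and $M=4$ used in iFlow, the factor in (3) is about $1.002826$. The best factor from Theorem 1 and the factor attained in Proposition 2 both round to $1.002741$.

## 3 Comparison with Existing Proofs

**The original proof.** The only earlier proof of (3) that we know is that of [1]. Table 1 lists its steps and what replaces them.

*Table 1: Structure of the two proofs.*

| Task | Zhang et al. [1] | This paper |
|---|---|---|
| State range and decoding | Two inductions, each with its own case analysis | One two-case step, iterated |
| Growth of the state | Product bounds with floors over blocks between pushes | One inequality in the same step |
| Symbols after the last push | Separate estimate | Not needed |
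| Accumulated error | $(T+1)\varepsilon$ for $T$ pushes | None |
| Elimination of $T$ | Bound $T$ by the codelength and solve | Not needed |

**The usual potential.** The quantity $\log c+\mathtt{len}(\mathtt{bs})$ from [2] can also be applied to UBCS, but summing its worst one-step loss does not give (3). Take $K=32$, $M=4$ and binary symbols. The step $16\mapsto33$ loses $\log(33/32)$ bits, so this method certifies an overhead of about $4.4\%$. Eq. (3) certifies about $0.28\%$.

## 4 Related Work

Coding uniform symbols as the digits of a mixed-radix integer is classical. Bamler [3] explains how it underlies Duda's asymmetric numeral systems (ANS) [4]. Keeping the state in an interval $[L,LB)$, so that the decoder can tell when to read, is Duda's $b$-uniqueness principle; see also Giesen [5].

Our argument for P1 is an instance of this principle, and we claim no new idea for it. The two intervals that separate the cases appear in [1]. Wang et al. [6] study the same recursions and check in two cases that they cancel when applied in the opposite order, without proving a codelength bound. Riabov and Kryvyi [7] give a machine-checked correctness proof for a related fixed-radix codec.

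For codelengths, telescoping a logarithmic measure of size is standard. Townsend [2] does so for range ANS and Kosolobov [8] for tabled ANS, both with a loss per symbol. The two elementary estimates we use, $cR+s+1\le(c+1)R$ and Eq. (1), occur inside the block computation of [1]. Our contribution is to build both into the potential (2), which makes the block computation unnecessary.

## 5 Conclusions and Discussions

We have proved the UBCS theorem of iFlow in full from one property of a single coding step, and have determined its leading constant up to a rounding. Like the original, P2 concerns a run of encoding operations. Bits-back schemes also interleave decoding operations, and the codelength of such mixed runs lies outside both statements.

## References

[1] S. Zhang, N. Kang, T. Ryder and Z. Li. iFlow: Numerically invertible flows for efficient lossless compression via a uniform coder. *NeurIPS*, 2021. arXiv:2111.00965.

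[2] J. Townsend. A tutorial on the range variant of asymmetric numeral systems. arXiv:2001.09186, 2020.

[3] R. Bamler. Understanding entropy coding with asymmetric numeral systems (ANS): a statistician's perspective. arXiv:2201.01741, 2022.

[4] J. Duda. Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding. arXiv:1311.2540, 2013.

[5] F. Giesen. Interleaved entropy coders. arXiv:1402.3392, 2014.

[6] N. Wang, W. Yan, S.-J. Lin and Y. Huang. An entropy coding based on binary encoding for mixed-radix digits. arXiv:2307.15864, 2023.

[7] K. Riabov and S. Kryvyi. Canonical byte-string encoding for finite-ring cryptosystems. arXiv:2603.23364, 2026.

[8] D. Kosolobov. Efficiency of ANS entropy encoders. arXiv:2201.02514, 2022.

## Appendix A Proofs

### A.1 Theorem 1 for UBCS (Alg. 1)

**One step.** Suppose $L\le c<LB$. Encode $s$ with radix $R$ from $(c,\mathtt{bs})$, and call the result $(c^+,\mathtt{bs}^+)$. The intermediate integer $x=cR+s$ satisfies

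$$LR\le x<(c+1)R\le LBR. \tag{4}$$

- If $x<LB$, nothing is pushed and $c^+=x\in[LR,LB)$. The decoder therefore does not pop.
- If $x\ge LB$, the word $x\bmod B$ is pushed and $c^+=\lfloor x/B\rfloor\in[L,LR)$. The decoder therefore pops this word and rebuilds $x$. The push does not raise $\Phi$, because (1) gives
$$\log(c^++1)+\gamma K\le\log c^++K\le\log x .$$

In both cases $L\le c^+<LB$. Also, Line 1 of the decoder yields $(x,\mathtt{bs})$, so Line 2 outputs $s$ and restores $(c,\mathtt{bs})$. Finally, $x+1\le(c+1)R$ by (4), so

$$\Phi(c^+,\mathtt{bs}^+)\le\Phi(x,\mathtt{bs})\le\Phi(c,\mathtt{bs})+\log R. \tag{5}$$

As $c_0=L$, these conclusions hold at every step by induction.

**P1.** Each decoding step undoes the corresponding encoding step, as just shown.

**P2.** By (1), $\Phi(c_0,\mathtt{bs}_0)\le M+\varepsilon$. Using $\gamma\le1$ and $\lceil\log c_n\rceil\ge M=l_0$, and then summing (5), we obtain

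$$\gamma\,(l_n-l_0)\le\lceil\log c_n\rceil-M+\gamma\cdot\mathtt{len}(\mathtt{bs}_n)<\Phi(c_n,\mathtt{bs}_n)+1-M\le\sum_{i=1}^n\log R_i+1+\varepsilon.\qquad\blacksquare$$

### A.2 Proposition 2 for UBCS (Alg. 1)

Since $B>L+1$, we have $\beta=B-B/(L+1)<B-1$, and hence $R<B$. From $\beta<R\le\beta+1$ we get

$$LB<(L+1)R\le LB+L+1 .$$

Encoding $R-1$ from state $L$ therefore produces $x=(L+1)R-1\in[LB,\,LB+L]$. One word is pushed, and the new state is $\lfloor x/B\rfloor=L$ because $L<B$. Each symbol thus adds exactly $K$ bits and returns the state to $L$, so $l_n-l_0=nK$, as claimed. $\blacksquare$
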